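# The projected gradient method for $\alpha\ell_1-\beta\ell_2$ sparsity regularization with an overestimated radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected gradient (PG) method of Ding and Han minimizes $\frac12\|Ax-y^\delta\|_Y^2-\beta\|x\|_2$ over an $\ell_1$-ball whose radius is tuned in an outer loop. We ask what it computes when the radius is fixed and too large. For every injective compact operator, the excess concentrates in one component as the noise vanishes, and the other components converge to the true solution in $\ell_1$. Under a range condition we bound the error for all overestimated radii at once. The bound is sharp, and it shows that a large overestimate can be better than a small one. We then prove that the PG iteration, started at a suitable vertex of a large ball, attains the convergence rates of $\ell_1$ Tikhonov regularization after one component is deleted. This requires no radius search, restricted isometry property or sparsity assumption.

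## 1 Introduction

Let $A$ be a bounded linear operator from $\ell_2$ to a real Hilbert space $Y$. We consider the equation
$$Ax=y \tag{1.1}$$
with a solution $0\ne x^\dagger\in\ell_1$ and data $y^\delta$ such that $\|y^\delta-y\|_Y\le\delta$, where $\delta>0$. Ding and Han [8] regularized (1.1) by means of
$$\mathcal J^\delta_{\alpha,\beta}(x)=\tfrac12\|Ax-y^\delta\|_Y^2+\alpha\|x\|_1-\beta\|x\|_2 .$$
To obtain faster algorithms, they replaced the $\ell_1$ penalty by a constraint in [9]. This gives the problem
$$\min\ \mathcal D^\delta_\beta(x)=\tfrac12\|Ax-y^\delta\|_Y^2-\beta\|x\|_2\quad\text{subject to }x\in B_R:=\{x:\|x\|_1\le R\} \tag{1.2}$$
and the iteration
$$x^{k+1}=\mathbb P_R\Big(x^k+\frac{\beta}{\lambda}v^k-\frac1\lambda A^*(Ax^k-y^\delta)\Big), \tag{1.3}$$
where $\mathbb P_R$ is the projection onto $B_R$. The choice $v^k=x^{k+1}/\|x^{k+1}\|_2$ is their PG-SF algorithm. The choice $v^k=x^k/\|x^k\|_2$ is their PG-GCGM algorithm with unit step size. The radius is meant to replace $\alpha$, and it is found by solving the problem for a sequence of radii.

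What happens if this search is omitted, so that the excess
$$E:=R-\|x^\dagger\|_1$$
stays positive as $\delta\to0$? One would expect failure, since the constraint is too weak and the term $-\beta\|x\|_2$ rewards large vectors. We show that this term confines the error to one component whenever
$$\liminf_{j\to\infty}\|Ae_j\|_Y=0 . \tag{1.4}$$
Here $e_j$ denotes the $j$th unit vector. Every compact operator satisfies (1.4).

### 1.1 Some results on the radius and the non-convex term

The PG method for $\beta=0$ was studied in [6]. In that case (1.2) is the method of quasi-solutions, whose convergence theory relies on a priori information on the solution or on a parameter choice rule for the radius [5, 16]. Berk, Plan and Yilmaz [1, 2] proved for denoising and compressive sensing that, in the low-noise limit, only one radius gives an error of optimal order. For the non-convex models in [9, 13], the radius is selected by Morozov's discrepancy principle.

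For $\ell_1$ Tikhonov regularization, convergence rates without sparsity were obtained in [3] under a range condition. Flemming and Gerth [10] extended them to injective operators. These rates are our benchmark.

For (1.3), it is shown in [9] that a subsequence of the PG-SF iterates converges to a stationary point in $\mathbb R^n$. No bound on the distance from that point to $x^\dagger$ is given. Hu, Wang and Yang [12] recently proved convergence to the true sparse solution, up to a tolerance, for thresholding algorithms with the $\ell_1-\ell_2$ penalty. They assume the restricted isometry property, which fails for every operator satisfying (1.4).

It is known that a negative $\ell_2$ term promotes sparsity on a simplex [14]. Concentration of surplus $\ell_2$ norm in one coordinate also occurs for random points in the intersection of a simplex and a sphere [4]. Our treatment of escaping mass is in the spirit of concentration-compactness [15]. We are not aware of an earlier use of this effect to compensate for a wrong radius.

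### 1.2 Contribution and organization

The mechanism is as follows. By (1.4), the unused budget $R-\|u\|_1$ of a vector $u$ can be placed in a component that the data hardly see. The concave term then becomes
$$-\beta\big(\|u\|_2^2+(R-\|u\|_1)^2\big)^{1/2},$$
which penalizes $\|u\|_1$. Thus the parameters exchange their intended roles: $\beta$ acts as the regularization parameter, while $R$ sets the degree of non-convexity.

For sparse $x^\dagger$ and $\beta=\delta$, our main results read as follows.

1. If all $e_i$ lie in the range of $A^*$, then for every $E\ge0$ the minimizers of (1.2) equal $x^\dagger\pm Ee_j$, for some $j$, up to an $\ell_1$ error of order
$$\delta+\min\{E,\delta/E\}.$$
This order is sharp. The least favourable excess is therefore $E\approx\sqrt\delta$.
2. If $A$ is merely injective and $R>3\|x^\dagger\|_1$, then (1.3), started at $Re_j$ with $R\|Ae_j\|_Y\le\delta$, reaches and keeps the accuracy $O(\delta)$ outside the component $j$. With geometrically decreasing $\beta$, this takes $O(\log(1/\delta))$ steps. A modified initial phase covers every $R>\|x^\dagger\|_1$.

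For non-sparse solutions we obtain the rates of [3, 10]. We also show that a search for the radius with $\beta\sim\delta$ can fail for such solutions.

Section 2 contains notation and two basic estimates. Section 3 treats problem (1.2) and the choice of parameters, and Section 4 treats the iteration. Section 5 gives two examples on sharpness.

## 2 Preliminaries

The infimum in (1.2) need not be attained in $\ell_2$ (see Section 5.1). We therefore use the following notion, which includes all exact minimizers.

**Definition 2.1.** An element $x\in B_R$ is a *quasi-minimizer* of (1.2) if $\mathcal D^\delta_\beta(x)\le\inf_{B_R}\mathcal D^\delta_\beta+\delta^2/16$.

**Definition 2.2.** For $u\in B_R$ let
$$E_u=R-\|u\|_1,\qquad N(u)=(\|u\|_2^2+E_u^2)^{1/2},\qquad \omega_u(h)=\sum_i\min\{|u_i|,|h_i|\},$$
$$\operatorname{err}_u(x)=\inf\{\|x-u-\sigma E_ue_j\|_1:\ j\in\mathbb N,\ \sigma=\pm1\}.$$
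The subscript is omitted when $u=x^\dagger$.

The first estimate says that if $\omega_u(x-u)$ is small, then $\|x\|_2$ can be close to $N(u)$ only when $x-u$ is close to a single spike.

**Lemma 2.3.** Let $u,x\in B_R$. Put $h=x-u$, $\omega=\omega_u(h)$, $L=E_u+2\omega$ and $w=L-\|h\|_\infty$. Then
$$0\le w\le L,\qquad \operatorname{err}_u(x)\le2w+2\omega,\qquad wL\le N(u)^2-\|x\|_2^2+6R\omega . \tag{2.1}$$

**Proof.** Summing $|u_i+h_i|\ge|u_i|+|h_i|-2\min\{|u_i|,|h_i|\}$ gives $\|h\|_1\le L$. Choose $j$ with $|h_j|=\|h\|_\infty$. Then $\sum_{i\ne j}|h_i|\le w$ and $|h_j|-E_u=2\omega-w$. This proves the first two claims.

If $u_ih_i>0$, then $\max\{|u_i|,|h_i|\}\le|x_i|\le R$. Hence $\langle u,h\rangle\le R\omega$. Since $\omega\le\|u\|_1$, we also have
$$\|h\|_2^2\le(L-w)L=E_u^2+4\omega(E_u+\omega)-wL\le E_u^2+4R\omega-wL .$$
Expanding $\|u+h\|_2^2$ gives the last claim. ∎

Next we recall the rate function of [3, 10].

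**Lemma 2.4.** Let $A$ be injective and $\varepsilon>0$. There are numbers $\gamma_n\ge1$ such that
$$\sum_{i\le n}|g_i|\le\gamma_n\|Ag\|_Y+\varepsilon\|g\|_1\qquad(g\in\ell_1,\ n\in\mathbb N). \tag{2.2}$$
If all $e_i$ lie in the range of $A^*$, one may take $\varepsilon=0$.

**Proof.** The range of $A^*$ is dense. Given $n$, choose $f_i\in Y$ with $\|A^*f_i-e_i\|_2\le\varepsilon/n$, and let $\gamma_n=1+\sum_{i\le n}\|f_i\|_Y$. ∎

Fix any $\gamma_n\ge1$ satisfying (2.2) and define
$$\varphi(t)=\inf_n\Big(\gamma_nt+\sum_{i>n}|x_i^\dagger|\Big),\qquad \psi(\beta)=\sup_{t\ge0}\Big(\varphi(t)-\frac{t^2}\beta\Big),\qquad \Delta(\beta)=\frac{\delta^2}\beta+\psi(\beta).$$
With the constants $\gamma_n$ used in [3, 10], $O(\varphi(\delta))$ is the rate proved there for $\ell_1$ Tikhonov regularization. The function $\varphi$ is nondecreasing and satisfies $\varphi(t)\ge t$, as well as $\varphi(ct)\le c\varphi(t)$ for $c\ge1$. From (2.2),
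$$\omega(g)\le\varphi(\|Ag\|_Y)+\varepsilon\|g\|_1 . \tag{2.3}$$

**Lemma 2.5.**

(i) $K\varphi(t)-\theta t^2/\beta\le K^2\psi(\beta)/\theta$ for $K\ge1\ge\theta>0$ and $t\ge0$.

(ii) $\delta\le\varphi(\delta)\le\Delta(\beta)$ and $\beta\le4\Delta(\beta)$.

(iii) $\psi(\beta)\to0$ as $\beta\to0$. If $x^\dagger$ is sparse, then $\varphi(t)\le Ct$ and $\psi(\beta)\le C\beta$.

(iv) $\Delta(\beta)\le2\varphi(\delta)$ for $\beta=\delta^2/\varphi(\delta)$.

**Proof.** For (i), substitute $t=Ks/\theta$ and use $\varphi(t)\le K\varphi(s)/\theta$. For (ii), take $t=\delta$ and $t=\beta/2$ in the definition of $\psi$. Part (iii) follows from the definition of $\varphi$, which gives $\psi(\beta)\le\gamma_n^2\beta/4+\sum_{i>n}|x_i^\dagger|$. For (iv), note that $\varphi(t)\le\varphi(\delta)$ if $t\le\delta$, and $\varphi(t)\le t^2/\beta$ otherwise. ∎

Finally, the projection satisfies
$$\langle x-\mathbb P_Rx,\ z-\mathbb P_Rx\rangle\le0\qquad(z\in B_R), \tag{2.4}$$
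and it is non-expansive.

## 3 The constrained problem with an overestimated radius

### 3.1 Well-posedness of regularization

We first relate (1.2) to the penalized functional.

**Lemma 3.1.** Assume (1.4). Then
$$\inf_{B_R}\mathcal D^\delta_\beta=\min_{u\in B_R}\Big(\tfrac12\|Au-y^\delta\|_Y^2-\beta N(u)\Big). \tag{3.1}$$
Every weak cluster point $u$ of a minimizing sequence attains this minimum. It also minimizes $\mathcal J^\delta_{a,b}$ over $B_R$, where $a=\beta E_u/N(u)$ and $b=\beta\|u\|_2/N(u)$.

**Proof.** For $u\in B_R$, insert $u+E_ue_j\in B_R$ into $\mathcal D_\beta^\delta$ and let $j\to\infty$ along a sequence with $Ae_j\to0$. This proves "$\le$" for each $u$.

If $x_n\in B_R$ and $x_n\rightharpoonup u$, then $u\in B_R$, and $\omega_u(x_n-u)\to0$ by dominated convergence. So $\limsup\|x_n\|_2\le N(u)$ by (2.1). Together with weak lower semicontinuity of the data term, this proves (3.1) and the second claim.

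For $z\in B_R$, the Cauchy–Schwarz inequality gives
$$\mathcal J^\delta_{a,b}(z)-aR=\tfrac12\|Az-y^\delta\|_Y^2-aE_z-b\|z\|_2\ge\tfrac12\|Az-y^\delta\|_Y^2-\beta N(z),$$
with equality at $z=u$. The last claim follows. ∎

**Theorem 3.2** (Convergence). Assume (1.4), fix $R\ge\|x^\dagger\|_1$, and let $S_R=\{u\in B_R:Au=y\}$. Let $x_n$ be quasi-minimizers for $\delta_n,\beta_n\to0$ with $\delta_n^2/\beta_n\to0$. Then there is a maximizer $u$ of $N$ on $S_R$ such that $\operatorname{err}_u(x_n)\to0$ along a subsequence. If $E_u>0$, then $u$ minimizes $\|\cdot\|_1-\eta\|\cdot\|_2$ on $S_R$ with $\eta=\|u\|_2/E_u$. If $A$ is injective, then $\operatorname{err}(x_n)\to0$ along the whole sequence.

**Proof.** By (3.1), every $z\in S_R$ satisfies
$$\tfrac12\|Ax_n-y^{\delta_n}\|_Y^2+\beta_n\big(N(z)-\|x_n\|_2\big)\le\tfrac9{16}\delta_n^2 . \tag{3.2}$$
Thus $Ax_n\to y$ and $\liminf\|x_n\|_2\ge N(z)$. Pass to a subsequence with $x_n\rightharpoonup u\in S_R$, and apply Lemma 2.3 to $u$ and $x_n$. We obtain $\omega_n\to0$ and
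$$0\le\limsup w_n^2\le N(u)^2-N(z)^2 .$$
Hence $u$ maximizes $N$. Taking $z=u$ gives $w_n\to0$, so $\operatorname{err}_u(x_n)\to0$.

For $z\in S_R$ we have $E_uE_z+\|u\|_2\|z\|_2\le N(u)N(z)\le E_u^2+\|u\|_2^2$. Dividing by $E_u$ gives the second claim. If $A$ is injective, then $u=x^\dagger$, and the argument applies to every subsequence. ∎

**Remark 3.3.** The theorem is false for $\beta=0$, however many components are discarded. Let $A$ be injective, let $E>0$ and $m\in\mathbb N$, and choose a set $I$ of $2m$ indices with $E\|Ae_j\|_Y\le\delta$. Put $x=x^\dagger+\frac E{2m}\sum_{j\in I}e_j$ and $y^\delta=Ax$. Then $x$ is the unique minimizer of $\mathcal D_0^\delta$ on $B_R$. Outside any set of $m$ components, its $\ell_1$ error is at least $E/2$.

### 3.2 Convergence rates

Write $\kappa=\|x^\dagger\|_1/\|x^\dagger\|_2$.

**Theorem 3.4** (Convergence rate). Assume (1.4), let all $e_i$ lie in the range of $A^*$, and take $\varepsilon=0$ in (2.2). For all $R\ge\|x^\dagger\|_1$ and $\delta,\beta>0$, every quasi-minimizer $x$ satisfies
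$$\operatorname{err}(x)\le C\kappa^2\Big(\Delta(\beta)+\min\Big\{E,\frac{\|x^\dagger\|_1\Delta(\beta)}E\Big\}\Big). \tag{3.3}$$
Here $C$ is an absolute constant, and the minimum is read as $0$ if $E=0$.

**Proof.** Use the notation of Lemma 2.3 with $u=x^\dagger$. Let $M=N(x^\dagger)$, $\rho=\|Ax-y^\delta\|_Y$ and $t=\|Ah\|_Y$. Since $M\le R\le\sqrt2\kappa M$, (2.1) gives
$$M-\|x\|_2\ge\frac{M^2-\|x\|_2^2}{2M}\ge\frac{wL}{2R}-5\kappa\omega .$$
Inequality (3.2) with $z=x^\dagger$ therefore yields
$$\frac{\rho^2}{2\beta}+\frac{wL}{2R}\le\frac{9\delta^2}{16\beta}+5\kappa\omega . \tag{3.4}$$
We have $\rho^2\ge t^2/2-\delta^2$, and $\omega\le\varphi(t)$ by (2.3). Lemma 2.5 (i) now gives
$$\frac{wL}{2R}+\omega\le\frac{2\delta^2}\beta+6\kappa\varphi(t)-\frac{t^2}{4\beta}\le144\kappa^2\Delta(\beta). \tag{3.5}$$
Since $L\ge E$, it follows that $w\le\min\{E+2\omega,\ 288\kappa^2R\Delta(\beta)/E\}$. Insert $R=E+\|x^\dagger\|_1$ and use $\operatorname{err}(x)\le2w+2\omega$. ∎

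For $\beta=\delta^2/\varphi(\delta)$, the bound is $O(\varphi(\delta))$ uniformly in $E\ge E_0>0$. It is $O(\sqrt{\varphi(\delta)})$ uniformly in $E\ge0$.

**Remark 3.5.** The spurious component can be identified from $x$ alone. Fix $R>\|x^\dagger\|_1+\|x^\dagger\|_\infty$, and let $j$ be the index in the proof of Lemma 2.3. As $w,\omega\to0$ we have $|h_j|\to E>\|x^\dagger\|_\infty$, so eventually $|x_j^\dagger|\le\omega$. Then $|x_j|\to E$, while $|x_i|\le\|x^\dagger\|_\infty+w$ for $i\ne j$. Thus *deleting the largest component of $x$* eventually leaves an $\ell_1$ error of at most $w+\omega$. In the setting of Theorem 3.4, this is $O(\Delta(\beta))$.

### 3.3 Determination of the parameters

The function $\varphi$ is usually unknown. The same bound is obtained by applying the sequential discrepancy principle (cf. [11]) to $\beta$.

**Theorem 3.6.** Let the assumptions of Theorem 3.4 hold, and let $\tau\ge2$. For $l=0,1,\dots$, let $x^{(l)}$ be a quasi-minimizer for $\beta=2^{-l}\delta$. There is a first $l$ with $\|Ax^{(l)}-y^\delta\|_Y\le\tau\delta$. This $x^{(l)}$ satisfies (3.3) with $\varphi(\delta)$ in place of $\Delta(\beta)$, where $C$ now depends only on $\tau$.

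**Proof.** By (3.4), $\rho^2\le\frac98\delta^2+10\kappa\beta\|x^\dagger\|_1$, so $l$ exists. We claim that $\beta=2^{-l}\delta$ satisfies
$$\beta\ge\frac{\delta^2}{30\kappa\varphi(\delta)} .$$
This is clear for $l=0$. For $l\ge1$, the discrepancy $\rho'$ of $x^{(l-1)}$ exceeds $2\delta$. Applying (3.4) with parameter $2\beta$ gives
$$\tfrac14\rho'^2\le10\kappa\beta\,\varphi(\tfrac32\rho')\le15\kappa\beta\rho'\varphi(\delta)/\delta,$$
which proves the claim. For $x^{(l)}$ we have $t\le(\tau+1)\delta$. The middle expression in (3.5) is therefore at most $(66+6\tau)\kappa\varphi(\delta)$, and we conclude as before. ∎

In [9] the discrepancy principle is applied to $R$ instead, with $\beta$ of the order of $\delta$ and $x^\dagger$ sparse. That rule does not extend to general $x^\dagger\in\ell_1$. We call $0\ne x\in B_R$ *stationary* if
$$\big\langle\beta x/\|x\|_2-A^*(Ax-y^\delta),\ z-x\big\rangle\le0\qquad(z\in B_R).$$

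**Theorem 3.7.** Let $A$ be injective, and suppose that $x^\dagger$ is neither sparse nor in the range of $A^*$. Fix $c,\tau,\bar R>0$. For all sufficiently small $\delta$, no stationary point with $R\le\bar R$ and $\beta\ge c\delta$ satisfies $\|Ax-y^\delta\|_Y\le\tau\delta$.

**Proof.** Suppose such points $x_n$ exist for parameters $R_n$, $\beta_n$ and $\delta_n\to0$. They are bounded and $Ax_n\to y$, so $x_n\rightharpoonup x^\dagger$. Since $x^\dagger$ is not sparse, the cardinality of $\operatorname{supp}x_n$ tends to infinity.

The elements $p_n=(y^{\delta_n}-Ax_n)/\beta_n$ and $q_n=x_n/\|x_n\|_2+A^*p_n$ are bounded in $Y$ and $\ell_2$, respectively. Stationarity gives $\langle q_n,x_n\rangle=R_n\|q_n\|_\infty$. Hence $|(q_n)_i|=\|q_n\|_\infty$ on $\operatorname{supp}x_n$, which forces $\|q_n\|_\infty\to0$.

Along a subsequence, $p_n\rightharpoonup p$ and $\|x_n\|_2\to s\ge\|x^\dagger\|_2$. Then $x^\dagger=-sA^*p$, a contradiction. ∎

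An example is $A=\operatorname{diag}(i^{-2})$ with $x_i^\dagger=i^{-2}$. Theorems 3.4 and 3.6 do apply to this pair.

## 4 The projected gradient method with a fixed radius

We now show that the iteration achieves the same rates, without any global minimization. We allow $\beta$ to vary:
$$x^{k+1}=\mathbb P_R\Big(x^k+\frac{\beta_k}{\lambda}v^k-\frac1\lambda A^*(Ax^k-y^\delta)\Big). \tag{4.1}$$
A step is *explicit* if $v^k=x^k/\|x^k\|_2$ and *implicit* if $v^k=x^{k+1}/\|x^{k+1}\|_2$. It is *frozen* if $v^k=e_j$, with $j$ as in Algorithm 1.

> **Algorithm 1.** PG algorithm for (1.2) without a radius search
>
> 1. Choose $R$, $\lambda\ge2\|A\|^2$, and an index $j$ with $R\|Ae_j\|_Y\le\delta$. Set $x^0=Re_j$.
> 2. For $k=0,1,2,\dots$, compute $x^{k+1}$ by an explicit or implicit step (4.1).
> 3. Return the last iterate with its $j$th component set to zero.

**Assumption 4.1.** The operator $A$ is injective, $E>0$, $\lambda\ge2\|A\|^2$ and $R\|Ae_j\|_Y\le\delta$.

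This assumption is in force throughout the section. Under (1.4), a suitable $j$ exists for every $\delta$. Fix $0<r<E/\sqrt2$ and put
$$\nu=\frac{E/\sqrt2-r}{2R},\qquad x^*=x^\dagger+Ee_j\in B_R,\qquad d_k=\|x^k-x^*\|_2 .$$
Note that $\nu<1/(2\sqrt2)$. We take $\varepsilon=\nu/48$ in (2.2). Constants may depend on $A,x^\dagger,R,r,\lambda$ and $(\gamma_n)$, but not on $\delta,y^\delta,j,k$ or $\beta_k$, unless stated otherwise. Applying (2.3) to $g=x_j^\dagger e_j$ gives
$$|x_j^\dagger|\le2\varphi(\delta). \tag{4.2}$$

The next two lemmas adapt an idea from the analysis of sharp, weakly convex functions in [7]: near the target, linear growth dominates negative curvature.

**Lemma 4.2.** Let $8\varphi(\delta)\le E$ and $x\in B_R$. Put $g=x-x^*$, $d=\|g\|_2$ and $\Phi=\varphi(\delta)+\varphi(\|Ag\|_Y)$. Then
$$\|g\|_1\le3d+8\Phi,\qquad -\langle e_j,g\rangle\ge\frac d2-16\Phi . \tag{4.3}$$
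If $d\le r+\nu R$, then also
$$\|x\|_2\ge\nu R,\qquad -\Big\langle\frac x{\|x\|_2},g\Big\rangle\ge\frac{\nu d}2-\frac{24}\nu\Phi . \tag{4.4}$$

**Proof.** Let $a=-g_j$, $b=\sum_{i\ne j}|g_i|$ and $p=2|x_j^\dagger|+2\omega(g)$. Estimating the $j$th component separately, we obtain
$$R\ge\|x\|_1\ge\big(E-a-|x_j^\dagger|\big)+\big(\|x^\dagger\|_1-|x_j^\dagger|+b-2\omega(g)\big).$$
Thus $0\le b\le a+p$, and consequently $|a|\le a+2p$. It follows that
$$\|g\|_1\le2d+p,\qquad d\le\sqrt{a^2+b^2}\le\sqrt2(a+2p).$$
By (2.3) and (4.2), $p\le4\Phi+2\varepsilon(2d+p)$. Hence $p\le8\Phi+8\varepsilon d=8\Phi+\nu d/6$, and (4.3) follows.

Now let $d\le r+\nu R=E/\sqrt2-\nu R$. Since $\|g\|_\infty\le2R$, we have $|\langle x^\dagger,g\rangle|\le2R\omega(g)\le Rp$. Therefore
$$-\langle x,g\rangle=Ea-\langle x^\dagger,g\rangle-d^2\ge d\Big(\frac E{\sqrt2}-d\Big)-3Rp\ge R\Big(\frac{\nu d}2-24\Phi\Big).$$
By (4.2), $|x_j^\dagger|\le E/4$, so $R\ge\|x\|_2\ge x_j\ge\frac34E-d\ge\nu R$. Dividing by $\|x\|_2$ proves (4.4). ∎

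**Lemma 4.3.** There are constants $C_0,\Delta_0>0$ with $C_0\Delta_0\le r$ and the following property. Let $x^k\in B_R$ and $\Delta(\beta_k)\le\Delta_0$. Suppose that $d_k\le r$ or that the step is frozen. Then $x^{k+1}$ exists, is unique, and satisfies
$$d_{k+1}\le\max\Big\{d_k-\frac{\nu_k\beta_k}{8\lambda},\ C_0\Delta(\beta_k)\Big\}, \tag{4.5}$$
where $\nu_k=1$ for a frozen step and $\nu_k=\nu$ otherwise.

**Proof.** Write $\mu=\beta_k/\lambda$, $\Delta=\Delta(\beta_k)$, $g^k=x^k-x^*$ and $s=x^{k+1}-x^k$. By Lemma 2.5 (ii), we can choose $\Delta_0$ so small that $8\varphi(\delta)\le E$ and $3\mu+3\delta/\sqrt\lambda<\nu R$.

*Step 1: a basic inequality.* Suppose (4.1) holds with an arbitrary vector $v^k$. Let $\zeta=Ax^*-y^\delta$, so that $\|\zeta\|_Y\le2\delta$. Taking $z=x^*$ in (2.4) gives
$$\langle s,g^{k+1}\rangle+\lambda^{-1}\langle Ag^k+\zeta,Ag^{k+1}\rangle\le\mu\langle v^k,g^{k+1}\rangle .$$
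We use
$$\begin{aligned}
2\langle s,g^{k+1}\rangle&=d_{k+1}^2-d_k^2+\|s\|_2^2,\\
2\langle Ag^k,Ag^{k+1}\rangle&\ge\|Ag^k\|_Y^2+\|Ag^{k+1}\|_Y^2-\tfrac\lambda2\|s\|_2^2,\\
2|\langle\zeta,Ag^{k+1}\rangle|&\le\tfrac12\|Ag^{k+1}\|_Y^2+8\delta^2 .
\end{aligned}$$
This yields
$$d_{k+1}^2\le d_k^2-\frac{\|s\|_2^2}2-\frac{\|Ag^k\|_Y^2+\|Ag^{k+1}\|_Y^2}{2\lambda}+\frac{8\delta^2}\lambda+2\mu\langle v^k,g^{k+1}\rangle . \tag{4.6}$$
In particular, $\|v^k\|_2\le1$ and $d_k\le r$ imply
$$d_{k+1}\le d_k+2\mu+3\delta/\sqrt\lambda\le r+\nu R. \tag{4.7}$$

*Step 2: the step is well defined.* For a frozen step there is nothing to prove. If $d_k\le r$, then $x^k\ne0$ by (4.4), so the explicit step is defined.

For the implicit step, let $u=x^k-\lambda^{-1}A^*(Ax^k-y^\delta)$. By (4.7) with $v^k=0$ and by (4.4), $\|\mathbb P_Ru\|_2\ge\nu R$. The map $z\mapsto\mathbb P_R(u+\mu z/\|z\|_2)$ sends every nonzero $z$ into the closed $\ell_2$-ball of radius $\mu$ about $\mathbb P_Ru$. On that ball its Lipschitz constant is at most $2\mu/(\nu R-\mu)<1$. Hence it has exactly one fixed point, and fixed point iteration converges to it from every nonzero vector.

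*Step 3: decrease of the distance.* For a frozen step, apply (4.3) to $x^{k+1}$. For an implicit step, apply (4.4) to $x^{k+1}$, as (4.7) permits. For an explicit step, use $2\mu\langle v^k,s\rangle\le\frac12\|s\|_2^2+2\mu^2$ and apply (4.4) to $x^k$.

Let $m=\min\{d_k,d_{k+1}\}$. In each case (4.6) gives, with $t=\|Ag^k\|_Y$ or $t=\|Ag^{k+1}\|_Y$,
$$d_{k+1}^2\le d_k^2-\nu_k\mu m+\mu\Big[\frac{48}\nu\big(\varphi(\delta)+\varphi(t)\big)-\frac{t^2}{2\beta_k}+\frac{8\delta^2}{\beta_k}+2\mu\Big].$$
By Lemma 2.5 (i) and (ii), there is a constant $C_1$, depending only on $\nu$ and $\lambda$, such that $\Theta:=C_1\Delta\ge\mu$ and the bracket is at most $\nu\Theta/2$. Thus
$$d_{k+1}^2\le d_k^2-\nu_k\mu\,(m-\Theta/2).$$
Suppose $d_{k+1}>2\Theta$. Then $d_k>\Theta$, since otherwise $d_{k+1}^2\le2\Theta^2$. Hence $m>\Theta$, which implies $d_{k+1}\le d_k$ and
$$d_k^2\ge d_{k+1}^2+\tfrac12\nu_k\mu d_{k+1}\ge\big(d_{k+1}+\nu_k\mu/8\big)^2 .$$
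This proves (4.5) with $C_0=2C_1$. Finally, decrease $\Delta_0$ so that $C_0\Delta_0\le r$. ∎

**Theorem 4.4** (Convergence). Let Assumption 4.1 hold. Let $\beta_k=\beta$ for all $k$, with $\Delta(\beta)$ sufficiently small, and let $x^0\in B_R$. Assume one of the following:

(a) $d_0\le r$;

(b) $R>3\|x^\dagger\|_1$ and $x^0=Re_j$, with $r$ fixed in the interval $(\sqrt2\|x^\dagger\|_1,\ E/\sqrt2)$;

(c) the first $\lceil16\lambda R/\beta\rceil$ steps are frozen.

Then
$$\|x^k-x^\dagger-Ee_j\|_1+\|x^k-x_j^ke_j-x^\dagger\|_1\le C\Delta(\beta)\qquad\text{for all }k\ge C/\beta .$$
In particular, the error tends to zero if $\beta\to0$ and $\delta^2/\beta\to0$. It is $O(\varphi(\delta))$ for $\beta=\delta^2/\varphi(\delta)$.

**Proof.** Write $\Delta=\Delta(\beta)$. In case (b), (4.2) gives
$$d_0^2=\big\|\,\|x^\dagger\|_1e_j-x^\dagger\big\|_2^2\le2\|x^\dagger\|_1^2+4\|x^\dagger\|_1\varphi(\delta)\le r^2$$
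for small $\Delta$. In case (c), $d_0\le2R$, so (4.5) gives $d_k\le C_0\Delta\le r$ at the end of the frozen steps. It therefore suffices to treat (a). Induction with (4.5) shows that $d_k\le r$ for all $k$, and that
$$d_k\le C_0\Delta\qquad\text{for }k\ge k_0:=\lceil8\lambda r/(\nu\beta)\rceil .$$

To pass to the $\ell_1$ norm, we bound the residual. Since $\delta^2\le\beta\Delta$, (4.6) gives
$$\|Ag^k\|_Y^2\le2\lambda(d_k^2-d_{k+1}^2)+C\beta\Delta\qquad(k\ge k_0).$$
Let $n=\lceil\Delta/\beta\rceil\le5\Delta/\beta$. Summing this inequality shows that any $n$ consecutive indices beyond $k_0$ include an index $l$ with $\|Ag^l\|_Y^2\le C\beta\Delta$. For this index, $f(x^l)\le C\beta\Delta$, where $f(x)=\frac12\|Ax-y^\delta\|_Y^2$.

Taking $z=x^k$ in (2.4) and writing $s=x^{k+1}-x^k$, we obtain
$$f(x^{k+1})\le f(x^k)+\beta\|s\|_2-\tfrac34\lambda\|s\|_2^2\le f(x^k)+\frac{\beta^2}{3\lambda}.$$
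Thus $f$ grows by at most $C\beta\Delta$ over $n$ steps. It follows that $\|Ag^k\|_Y^2\le C\beta\Delta$ for every $k\ge k_0+n$. For these $k$,
$$\varphi(\|Ag^k\|_Y)\le\psi(\beta)+\|Ag^k\|_Y^2/\beta\le C\Delta .$$
Now (4.3) gives $\|g^k\|_1\le C\Delta$. The second error is at most $\|g^k\|_1+|x_j^\dagger|$, which is bounded by means of (4.2). Finally, $k_0+n\le C/\beta$. ∎

For sparse solutions the number of steps can be made logarithmic. Geometrically decreasing parameters are used for a similar purpose in [7, 12].

**Theorem 4.5** (Linear convergence). Let Assumption 4.1 hold, let $x^\dagger$ be sparse, and assume (a) or (b) of Theorem 4.4. For every sufficiently small $\beta_0>0$ there are $q_0<1$ and $C$ such that the following holds. If $q\in[q_0,1)$, $\delta\le\beta_0$ and $\beta_k=\max\{\beta_0q^k,\delta\}$, then
$$\|x^k-x_j^ke_j-x^\dagger\|_1\le C\max\{q^k,\delta\}\qquad(k\ge0).$$

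**Proof.** Since $\beta_k\ge\delta$, Lemma 2.5 (iii) gives $\Delta(\beta_k)\le C_2\beta_k$. Take $\beta_0\le\Delta_0/C_2$. In case (b), take it also small enough that $d_0\le r$. Then Lemma 4.3 applies at every step. Put
$$K=\frac{2r}{\beta_0},\qquad q_0=\max\Big\{\frac12,\ 1-\frac\nu{8\lambda K}\Big\}.$$
We have $d_0\le K\beta_0$ and $C_0C_2\le K/2$. If $d_k\le K\beta_k$, then (4.5) gives
$$d_{k+1}\le\max\Big\{K-\frac\nu{8\lambda},\ \frac K2\Big\}\beta_k\le Kq\beta_k\le K\beta_{k+1}.$$
So $d_k\le K\beta_k$ for all $k$. The claim follows from (4.2), (4.3) and $\varphi(t)\le Ct$. ∎

**Remark 4.6.** The index $j$ is chosen from $A$, $R$ and $\delta$ alone, and the iteration need not be stopped early. Our analysis covers PG-SF and the unit-step version of PG-GCGM. It does not cover the line search of [9], which involves the additional parameter $\alpha$.

## 5 Examples

### 5.1 Example 1: A diagonal operator

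Let $Y=\ell_2$, $A=\operatorname{diag}(1/i)$ and $x^\dagger=e_1$. Then $\kappa=1$, and we may take $\varphi(t)=t$.

First let $y^\delta=y$ and $0<\beta<E^2/(2R)$. Comparing any $x\in B_R$ with $u=x_1e_1$ in (3.1) shows that a minimizer would have to be $\pm Re_1$. At these two points $\mathcal D^\delta_\beta>0$, whereas the infimum is negative. Hence the infimum is not attained.

We now show that the dependence on $E$ in (3.3) is sharp.

**Theorem 5.1.** There are constants $c,K>0$ such that the following holds for $\beta=\delta$ and $K\delta\le E\le1/K$. For suitable data $y^\delta$, every quasi-minimizer $x$ satisfies
$$\sum_{i\ne j}|x_i-x_i^\dagger|\ge c\min\{E,\delta/E\}\qquad\text{for every }j .$$

**Proof.** Let $\theta=10^{-5}$, $K=2/\theta$, $m=\min\{E,\delta/E\}$ and $n=\lfloor\theta m/\delta\rfloor$. Then $n\ge2$. Put
$$y^\delta=e_1+\frac\delta{\sqrt2}(e_n+e_{n+1}),\qquad s_i=\frac{i\delta}{\sqrt2}\quad(i=n,n+1),$$
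so that $\theta m/3\le s_i\le2\theta m$. Let $x$ be a quasi-minimizer, $h=x-x^\dagger$ and $t=\|Ah\|_2$. By (3.4), $t^2\le8\delta^2+20\delta t$. Hence $t\le21\delta$ and $\|Ax-y^\delta\|_2\le22\delta$.

Suppose that $\sum_{i\ne j}|h_i|\le s_n/4$ for some $j$. Choose $i\in\{n,n+1\}\setminus\{j\}$ and write $s=s_i$. Replace $x_i$ by $s$. This lowers the data term by at least $9\delta^2/64$, does not lower the $\ell_2$ norm, and raises the $\ell_1$ norm by at most $s$. If the new vector lies in $B_R$, this contradicts Definition 2.1.

Otherwise $\|x\|_1>R-s$, so $|h_j|\ge E-5s/4\ge E/2$. Since $|h_j|/j\le t$, we have $1/j\le42\delta/E<1$. Thus $j\ne1$, and $|x_j|=|h_j|\le E+2t\le2E$. Reducing $|x_j|$ by $s$ returns the new vector to $B_R$. We bound the cost of this second change.

Because $s/j\le84\theta\delta$, the data term increases by at most
$$22\delta\cdot84\theta\delta+\tfrac12(84\theta\delta)^2 .$$
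The squared $\ell_2$ norm decreases by at most $4Es\le8\theta\delta$. Since $x_1\ge1-t\ge\frac12$, the norm itself decreases by at most $8\theta\delta$. Altogether, $\mathcal D^\delta_\beta$ increases by less than $\delta^2/16$.

The two changes together lower $\mathcal D_\beta^\delta$ by at least $5\delta^2/64$, again contradicting Definition 2.1. The theorem follows with $c=\theta/12$. ∎

In this example, the worst-case error outside one component is $O(\delta)$ both for $R=1$ and for all $R\ge2$. For $R=1+\sqrt\delta$ it is of exact order $\sqrt\delta$.

### 5.2 Example 2: Two competing components

Let $A=\operatorname{diag}(1,1,\frac12,\frac12,\frac13,\frac13,\dots)$, $x^\dagger=e_1$ and $y^\delta=y$. Choose distinct $j,j'>2$ with $\|Ae_j\|_2=\|Ae_{j'}\|_2\le\delta/R$, and start at
$$x^0=x^\dagger+\frac E2(e_j+e_{j'}).$$
Then $d_0=E/\sqrt2$. Explicit steps commute with the interchange of $j$ and $j'$. Hence every iterate satisfies $x_j^k=x_{j'}^k$, and
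$$d_k^2\ge(x_j^k-E)^2+(x_j^k)^2\ge E^2/2 .$$
The restriction $r<E/\sqrt2$ in Theorem 4.4 (a) therefore cannot be relaxed, even to $r\le E/\sqrt2$.
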